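# HOW MANY TOKENS IDENTIFY A DEEP ROTARY ATTENTION STACK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One attention layer with bilinear scores is determined by its outputs on three tokens. We ask what becomes of this number under depth and rotary embeddings. Let $q$ be the number of rotated coordinates of a head, plus one if some coordinate is unrotated. First, we construct two causal decoders of depth $L$, with or without pre-norm RMSNorm, whose residual streams coincide on every input of length $qL$ and differ at length $qL+1$. Second, this example is optimal for attention stacks on real-valued inputs without normalization, MLPs or biases. If no head attends uniformly on all inputs, the rotary frequencies are algebraic (as the standard ones are) and $q\ge 3L+4$, then agreement at length $qL+1$ implies agreement at every length, whatever the widths, ranks and numbers of heads. For smaller $q$, length $(3L+4)L+1$ suffices. Third, for these stacks and every $q$, we describe all fibres by one complete invariant. With 32 layers and 128 rotated coordinates, three tokens become exactly 4097.

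## 1 INTRODUCTION

Anonymous (2027) shows that a multi-head attention layer determines a measure $\mu_\theta$ on its query–key forms, and that three tokens are enough to read it off. No rank condition is needed, and the two layers being compared may have different sizes. That paper leaves two cases open: the full fibre under rotary embeddings (RoPE), and completeness beyond one layer. We study how far its theorem extends in these two directions together.

**The identification length.** For a class of causal networks, this is the least $n$ such that two members that agree on all inputs of length $n$ agree on inputs of every length. Below it, even exhaustive tests in exact arithmetic cannot certify that an edit of the weights preserves the function. It is not obvious that this number is finite when widths are unbounded. We find that, for attention stacks with large enough heads, it is depth times $q$, plus one.

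**Contributions.**

- **A lower bound** (Section 4.1). A layer with two heads can delay the first visible effect of a computation by $q$ positions, and these delays add across layers. So at least $qL+1$ tokens are needed, also in pre-norm decoders with MLPs.
- **A matching upper bound** (Section 4.2). Consider stacks without normalization, MLPs, biases or uniform heads, with non-resonant frequencies. Length $\max(q,3L+4)\,L+1$ suffices. The identification length is therefore exactly $qL+1$ when $q\ge 3L+4$.
- **The fibres** (Sections 4.2–4.3). Two such stacks compute the same function exactly when their formal path expansions are equal. This covers rank-deficient weights, heads repeated across layers and stacks of different sizes.

Section 3 defines the stacks and their expansions, Section 4 gives the results, and Appendix A contains complete proofs.

## 2 RELATED WORK

**One layer.** Tran et al. (2025) describe the equivalences between full-rank multi-head layers, and Tran et al. (2026) treat the gauge group under RoPE. Kim & Kim (2026) and Anonymous (2027) prove that length three identifies a layer with bilinear scores at every weight setting.

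**Deep networks.** Henry et al. (2025) determine the generic fibres of deep attention without softmax, and Konda (2026a) those of unmasked single-head softmax stacks. The closest work is Konda (2026b), which identifies generic LLaMA-style decoders up to gauge. It also recovers the sublayers at non-generic weights from $3d_k+1$ tokens, when the normalization has $\varepsilon>0$ and each block has a head whose pattern occurs in no other block. That work covers a richer architecture than our upper bound, but takes the embedding to have full rank. Our example shows that no depth-independent length suffices once the embedding may leave residual coordinates empty.

**Length generalization.** Chen et al. (2025) study the analogous length for hypothesis classes over a finite alphabet. Yang et al. (2026) show that it has no computable bound for C-RASP, and an exponential one for fixed-precision transformers. Our inputs are real vectors, and our bounds do not involve the width.

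**Techniques.** Expanding a transformer into paths is due to Elhage et al. (2021). Isolating a head at a zero of its softmax denominator appears in Anonymous (2027) and, with exponentials treated as independent coordinates, in Konda (2026b). Marcotte & Bruna (2026) apply the theorem of Ax (1971) to attention scores, with the auxiliary exponentials that we use in Lemma A.1. Our probes adapt the staircase argument for polynomial identities of matrices (see Amitsur & Levitzki, 1950).

## 3 PRELIMINARIES

**Attention stacks.** An input $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. A *stack* $\theta$ of depth $L$ computes $X^0=XW_E$, then

$$X^t=X^{t-1}C_t+\sum_h P_hX^{t-1}N_h,\qquad (P_h)_{ij}=\operatorname{softmax}_{j\le i}\big(x_i^{t-1}M_h(i-j)(x_j^{t-1})^\top\big),$$

and outputs $X^LW_U$. The sum runs over the heads of layer $t$, with $N_h=W_h^VW_h^O$ and $M_h(\Delta)=W_h^QR(\Delta)(W_h^K)^\top/\sqrt{d_k}$. The skip matrix $C_t$ is arbitrary, and $C_t=I$ gives a residual stream. Widths and numbers of heads are unrestricted. A head is *uniform* if $(P_h)_{ij}=1/i$ for all $j\le i$ on every input to the stack.

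**Rotary embeddings.** The matrix $R(\Delta)$ rotates $r/2$ coordinate planes by the angles $\omega_\ell\Delta$ and fixes the other coordinates (Su et al., 2024). The frequencies $\omega_\ell\in(0,\pi)$ are distinct and common to all stacks being compared. Let $\mathcal T$ be the span of the entries of $R(\Delta)$, as functions of the integer $\Delta$. Its dimension is

$$q=r\ \text{ if } r=d_k,\qquad q=r+1\ \text{ if } r<d_k .$$

Attention without RoPE is the case $q=1$. We call the frequencies *non-resonant* if every non-zero $\tau\in\mathcal T$ has at most $q-1$ integer zeros.

**Proposition 3.1** (Standard frequencies). *Algebraic frequencies are non-resonant. This includes $\omega_\ell=b^{-2\ell/r}$ for any rational base $b>1$.*

**Scores and words.** Let $\mathcal W_0=\{e_1,\dots,e_d\}$ be a set of symbols, and write $V_t$ for the real vector space with basis $\mathcal W_t$. Define the *scores* and *words* of level $t$ by

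$$\mathcal S_t=(\mathcal T\otimes V_{t-1}\otimes V_{t-1})\setminus\{0\},\qquad \mathcal W_t=\mathcal W_0\cup\{Su: S\in\mathcal S_t,\ u\in\mathcal W_{t-1}\}.$$

These sets increase with $t$. A word $u=S_1\cdots S_me_a\in\mathcal W_t$ has length $|u|=m\le t$, and its letters after the first lie in $\mathcal S_{t-1}$.

Words are formal objects, but each has a value at every position $i$. Put $(e_a)_i=x_{ia}$ and $(u\otimes w)[i,j]=u_iw_j$, and set

$$S_{ij}=S(i-j)[i,j],\qquad p^S_{ij}=\frac{e^{S_{ij}}}{\sum_{l\le i}e^{S_{il}}},\qquad (Su)_i=\sum_{j\le i}p^S_{ij}u_j .$$

All of these are extended linearly in $u$ and $w$.

**The path expansion.** In a stack without uniform heads, each coordinate of $X^t$ is represented by an element of $V_t$. This is clear for $t=0$. If $v^1,v^2,\dots$ represent the coordinates of $X^{t-1}$, then head $h$ has the score

$$S_h=\sum_{a,b}M_h(\cdot)_{ab}\otimes v^a\otimes v^b,$$

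which is non-zero because $h$ is not uniform. Coordinate $b$ of $X^t$ is represented by

$$\sum_a(C_t)_{ab}\,v^a+\sum_{h,a}(N_h)_{ab}\,S_hv^a .$$

The *path expansion* $\mathcal E_\theta$ is the tuple of elements of $V_L$ that represent the output coordinates. For a bare attention layer it records, for each function $M(\cdot)$, the sum of the maps $N_h$ over the heads with $M_h=M$. It thus generalizes the measure $\mu_\theta$.

## 4 CONTRIBUTIONS

### 4.1 Each layer can hide $q$ more positions

**Theorem 4.1** (Lower bound). *For every $L\ge1$ and any distinct frequencies in $(0,\pi)$, there are two residual stacks of depth $L$ and width $4L+2$, with two non-uniform heads per layer, such that:*

*(i) their residual streams coincide at every layer on every input of length at most $qL$;*

*(ii) their final streams differ on an input of length $qL+1$.*

*The same holds if each layer reads the stream through RMSNorm with $\varepsilon>0$.*

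*Proof idea* (Appendix A.2). Choose $\tau\in\mathcal T$ vanishing at the offsets $1,\dots,q-1$. Given two residual coordinates $a,b$, subtract the outputs of two heads with scores $\tau(i-j)a_ib_j$ and $\tau(i-j)b_ia_j$. The scores agree at offset zero by symmetry, and at the next $q-1$ offsets by the choice of $\tau$. If $a$ and $b$ vanish on the first $m$ positions, the difference therefore vanishes on the first $m+q$.

MLP sublayers with zero output weights can be inserted, so the bound applies to full pre-norm decoders.

### 4.2 A stack is identified exactly up to its path expansion

**Theorem 4.2** (Complete identifiability). *Assume non-resonant frequencies. Let $\theta,\theta'$ be stacks of depth at most $L$ without uniform heads, with the same input and output dimensions. Put $n=\max(q,3L+4)\,L+1$. The following are equivalent:*

*(i) their last output rows agree on a non-empty open subset of $\mathbb R^{n\times d}$;*

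*(ii) their outputs agree on all inputs of all lengths;*

*(iii) $\mathcal E_\theta=\mathcal E_{\theta'}$.*

*Proof idea* (Appendices A.3–A.7). We show that the values of distinct words at position $n$ are linearly independent. Beyond a threshold that grows with the level, attention weights in different rows are algebraically independent. A word can then be detected by testing its letters in consecutive rows.

The difficulty is to advance the threshold by only $q$ per level when $q\ge3L+4$. Scores are quadratic in words, so we must separate products $u_kw_j$, whose two paths may share rows. We force one path to jump clear of the other. Before doing so, we bound the number of attention weights that terms from early, uncontrolled positions can contribute.

**Corollary 4.3** (The exact length). *For non-resonant frequencies, the identification length $n^*$ of depth-$L$ stacks without uniform heads satisfies*

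$$qL+1\le n^*\le\max(q,3L+4)\,L+1 .$$

*In particular $n^*=qL+1$ if $q\ge3L+4$. For $L=1$ this equality holds for every $q\ge2$.*

For $d_k=r=128$ the formula is exact up to depth 41. Some condition on $q$ is necessary, since for $q=L=1$ the answer is three rather than two.

### 4.3 Consequences for interpretability claims

Within the class of Theorem 4.2, a quantity is determined by the function precisely when it depends only on $\mathcal E_\theta$. The total coefficient of each path is such a quantity, once paths with the same sequence of scores are merged. If a score occurs in a word with non-zero coefficient, every equivalent stack in the class has a head with that attention pattern.

Theorem 4.1 limits what testing can establish. Anonymous (2027) checks symmetries on inputs of up to 512 tokens. Those symmetries also have proofs, so they are unaffected. For a new candidate symmetry, however, agreement on *all* inputs of that length is inconclusive already at four layers when $q=128$.

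## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The upper bound concerns exact equality on real-valued inputs. It does not cover normalization, MLPs, biases or sinks. It also excludes uniform heads, whose running averages create linear relations between positions. We do not know whether they change the answer. For $q<3L+4$ our bounds do not match in general. The lower bound is a worst case: it uses rank-deficient heads, initially empty residual coordinates and possibly very large weights. We make no claim about trained checkpoints.

**Conclusion.** The description of one layer by a measure extends to deep rotary stacks without uniform heads, and the length needed stays independent of the width. The constant three does not extend. For standard frequencies and $q\ge3L+4$, it becomes exactly $qL+1$.

## REFERENCES

S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.*, 1:449–463, 1950.

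Anonymous. What can be identified in a transformer? Under review, ICLR 2027.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

N. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025.

S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

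J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

Tran et al. arXiv:2410.04209, 2025.

Tran et al. arXiv:2606.17830, 2026.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

## A PROOFS

### A.1 Proposition 3.1

Let $\lambda_1<\dots<\lambda_q$ be the numbers $\pm\omega_\ell$, together with $0$ if $r<d_k$. The functions $e^{\mathrm i\lambda_a\Delta}$ span the complexification of $\mathcal T$. For integers $\Delta_1<\dots<\Delta_q$,

$$\det\big(e^{\mathrm i\lambda_a\Delta_b}\big)=\sum_\pi\operatorname{sgn}(\pi)\exp\Big(\mathrm i\sum_a\lambda_a\Delta_{\pi(a)}\Big).$$

By the strict rearrangement inequality, no other permutation has the same exponent as the identity. The Lindemann–Weierstrass theorem states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975). So the determinant is non-zero, and only $\tau=0$ vanishes at $q$ integers. □

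### A.2 Theorem 4.1

**Construction.** The numbers $e^{\mathrm i\lambda_a}$ are distinct. By Vandermonde's determinant, some $\tau\in\mathcal T$ has $\tau(1)=\dots=\tau(q-1)=0$ and $\tau(q)=1$. Every element of $\mathcal T$ has the form $\alpha R(\Delta)\beta^\top$. Hence a head can have the score $\tau(i-j)a_ib_j$ for any residual coordinates $a,b$.

The input consists of $L+1$ pairs of coordinates $y^0,\dots,y^L$. The stream holds these and $L$ further pairs $z^1,\dots,z^L$, initially zero. Put $z^0=y^0$. Let $\rho_i>0$ be the factor by which the current layer's normalization scales row $i$, with $\rho_i=1$ if there is none. Writing $z^{t-1}=(a,b)$, layer $t$ has two heads with scores

$$\tau(i-j)\rho_i\rho_j\,a_ib_j\qquad\text{and}\qquad\tau(i-j)\rho_i\rho_j\,b_ia_j .$$

Both read the values $y^t$, and they write to $z^t$ with opposite signs. Thus $z^t=D_t\operatorname{diag}(\rho)\,y^t$, where $D_t$ is the difference of the two attention matrices. The second stack negates the output maps of layer $L$, which replaces $z^L$ by $-z^L$.

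**Agreement.** We show that $z^t$ vanishes in rows $i\le qt$. This is vacuous for $t=0$. Let $j<i\le qt$. Then $j\le q(t-1)$ or $1\le i-j\le q-1$, and in either case both scores vanish. At $j=i$ the two scores are equal. So row $i$ of $D_t$ is zero, which proves (i).

**Disagreement.** Take length $qL+1$. We show by induction that for some input with $y^t=\dots=y^L=0$, the diagonal entries of $D_t$ are non-zero in all rows $i>qt$.

Given such an input, replace $y^t$ by $\eta\hat y$ and let $\eta\to0$. The matrix $D_t$ and all normalization factors converge to their values at $\eta=0$. Since $D_t$ is triangular, $\hat y$ can be chosen so that $z^t/\eta$ converges to any prescribed pair $(a,b)$ supported on the rows $i>qt$. The same is true of $z^0=y^0$, which starts the induction.

In a row $i>q(t+1)$, the two softmax denominators of layer $t+1$ differ by

$$\eta^2\sum_{j<i}\tau(i-j)\rho_i\rho_j(a_ib_j-b_ia_j)+o(\eta^2).$$

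The sum is a non-zero polynomial in $(a,b)$, since it contains the monomial $a_ib_{i-q}$. For generic $(a,b)$ and small $\eta$, the denominators therefore differ in all these rows. The diagonal numerators are equal, so the diagonal entries of $D_{t+1}$ are non-zero there. For generic $(a,b)$ each head also has different scores at $j=i-q$ and $j=i$, so neither head is uniform.

At $t=L$, the same choice of $\hat y$ makes the last row of $z^L$ non-zero. This proves (ii). □

### A.3 Exponentials of scores

From now on the frequencies are non-resonant, and

$$\kappa=\max(q,3L+4),\qquad n_t=\kappa t+1 .$$

All values are real-analytic functions of an input of some fixed, sufficiently large length $n$. Let $\Gamma$ be the $\mathbb Q$-span of all entries $S_{ij}$ of all scores.

**Lemma A.1.** *The functions $X^\alpha e^\gamma$, for monomials $X^\alpha$ in the input coordinates and $\gamma\in\Gamma$, are linearly independent over $\mathbb R$.*

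*Proof.* We use the following theorem of Ax (1971). If complex power series $f_1,\dots,f_s$ without constant terms are linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})\ge s+\operatorname{rank}(\text{Jacobian of }f).$$

A linear relation involves finitely many scores. Add all scores that occur in them, recursively. Let $\gamma_1,\dots,\gamma_m$ be a $\mathbb Z$-basis of the group generated by the entries of these scores and the exponents in the relation. Each $\gamma_b$ is a rational function of $X,e^{\gamma_1},\dots,e^{\gamma_m}$.

Word values vanish at $X=0$, so each $\gamma_b$ vanishes there to second order. Hence the $\gamma_b$ and the $nd$ input coordinates are $\mathbb Q$-linearly independent. Their Jacobian has rank $nd$. By Ax's theorem, the $m+2nd$ functions $x_{ia},e^{x_{ia}},e^{\gamma_b}$ are algebraically independent, so the relation is trivial. □

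We call $p^S_{ij}$ a *weight in row $i$ with target $j$*, and $x_{ia}$ a *token factor in row $i$*. Let $\mathcal B_i$ be the real algebra generated by all token factors and all weights, of any level, in rows at most $i$. We prove the following statement for $0\le t\le L-1$.

> **$(\mathrm Q_t)$** Let $k\ge n_{t+1}$ and $\Theta_1,\dots,\Theta_k\in V_t\otimes V_t$. If $F=\sum_{j\le k}\Theta_j[k,j]$ lies in $\mathcal B_{k-1}$, then $F=0$, and $\Theta_j=0$ for $n_t\le j<k$.

For $t=0$ we have $F=\sum_jx_k\Theta_jx_j^\top$. If this does not depend on $x_k$, it is zero, and so are its mixed coefficients. Thus $(\mathrm Q_0)$ holds.

### A.4 The weights of one row

In this subsection $1\le t\le L$, statement $(\mathrm Q_{t-1})$ holds, $i\ge n_t$, and all named scores lie in $\mathcal S_t$. Let $\mathcal A_i^t$ be the real algebra generated by their weights in row $i$.

**Lemma A.2** (Rows are independent). *Multiplication is injective on $\mathcal A_i^t\otimes\mathbb R[x_i]\otimes\mathcal B_{i-1}$.*

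*Proof.* Let $\Gamma'$ be the $\mathbb Q$-span of the row-$i$ entries of $\mathcal S_t$, and $\Gamma''$ that of all score entries in earlier rows. Since $\Gamma''\subset\mathcal B_{i-1}$, statement $(\mathrm Q_{t-1})$ gives $\Gamma'\cap\Gamma''=0$. By Lemma A.1, multiplication is injective on

$$\mathbb R[e^{\Gamma'}]\otimes\mathbb R[x_i]\otimes\mathbb R[x_1,\dots,x_{i-1},e^{\Gamma''}].$$

Elements of $\mathcal A_i^t$ and $\mathcal B_{i-1}$ are fractions of elements of the first and third factors. Clearing denominators gives the claim. □

**Substitution.** Let $J=\{n_{t-1},\dots,i-1\}$. Write $S^j=S(i-j)$ and $\operatorname{supp}S=\{j\in J:S^j\ne0\}$. By non-resonance, a support misses at most $q-1$ elements of $J$. It is non-empty because $|J|\ge\kappa$. The same applies to $S-T$ when $S\ne T$.

Choose $\mathbb Q$-linear maps $\varphi_j:V_{t-1}\otimes V_{t-1}\to\mathbb C$ for $j\in J$, and put $\varphi_j=0$ for $j\notin J$. By $(\mathrm Q_{t-1})$, the map $\sum_j\Theta_j[i,j]\mapsto\sum_j\varphi_j(\Theta_j)$ is well defined. By Lemma A.1, every polynomial identity among the weights of row $i$ therefore survives the substitution

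$$p^S_{ij}\mapsto \frac{z^S_j}{Z^S},\qquad z_j^S=e^{\varphi_j(S^j)},\qquad Z^S=\sum_{j\le i}z_j^S .$$

Note that $z_j^S=1$ off the support. An identity involves finitely many scores, so we regard each $\varphi_j$ as a free variable in a finite-dimensional complex space. Distinct tensors give linearly independent exponentials of $\varphi_j$.

**Lemma A.3** (Single weights).

*(a) No weight $p^S_{ij}$ lies in the span of $1$ and the row-$i$ weights of the other scores.*

*(b) Let $I$ be a set of positions with $\operatorname{supp}S\not\subset I$, and let $j\in I\cap\operatorname{supp}S$. Then (a) remains true when the weights $p^S_{il}$, $l\in I\setminus\{j\}$, are added to the span.*

*Proof.* The set $Y=\{Z^S=0\}$ is a non-empty smooth hypersurface. We first show that if $Z^T$ vanishes on a non-empty open subset of $Y$, then $T=S$.

If $T^l\notin\mathbb QS^l$ for some $l\in J$, we can vary $\varphi_l$ so as to change $Z^T$ but not $Z^S$. So $\operatorname{supp}T\subset\operatorname{supp}S$, and $T^l=a_lS^l$ on $\operatorname{supp}S$ with rational $a_l$, not all zero. Write $z_l=z_l^S$.

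- Suppose $\operatorname{supp}S=\{l\}$. Then $|z_l|=i-1=|z_l|^{a_l}$. Since $i\ge3$, this gives $a_l=1$.
- Otherwise take $l\ne l'$ in the support, and move $z_l,z_{l'}$ with their sum fixed. Differentiating $Z^T=0$ gives $a_lz_l^{a_l-1}=a_{l'}z_{l'}^{a_{l'}-1}$, with local branches of the powers. So all $a_l$ are non-zero. Logarithmic differentiation then gives $(a_l-1)/z_l=-(a_{l'}-1)/z_{l'}$. Since $i\ge3$, the sum $z_l+z_{l'}$ is non-zero on a dense subset of $Y$, and there the ratio $z_l/z_{l'}$ changes along the motion. Hence $a_l=a_{l'}=1$.

In both cases $S-T$ has empty support, so $T=S$.

Now multiply a supposed relation by $Z^S$, and restrict it to the dense part of $Y$ where no other denominator vanishes. In (a) this gives $z_j=0$, which is impossible. In (b) it expresses $z_j$ through the $z_l$ with $l\in I\setminus\{j\}$. Moving $z_j$ against a coordinate in $\operatorname{supp}S\setminus I$ contradicts this. □

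**Lemma A.4** (Products of two weights). *Let $t\le L-1$, $i\ge n_{t+1}$ and $|I\cap J|\le2t$. Let $j\in I\cap\operatorname{supp}S$ and $j'\in I\cap\operatorname{supp}T$ be distinct, and suppose that $S=T$ or $S^j\ne T^j$. Then $p^S_{ij}p^T_{ij'}$ is not in the span of $1$, all single weights of row $i$, and the other products of two row-$i$ weights with targets in $I$.*

*Proof.* Now $|J|\ge2\kappa$. So any two supports intersect, and each support has at least $\kappa+1-2t\ge9$ elements outside $I$. Suppose there is a relation in which the given product has coefficient one.

If $S=T$, multiply by $(Z^S)^2$ and restrict to $Y$ as above. We obtain a vanishing quadratic polynomial in the $z_l$ with $l\in I\cap\operatorname{supp}S$. These variables are independent on $Y$, and $z_jz_{j'}$ has coefficient one. This is a contradiction, so assume $S\ne T$.

*A common zero.* Choose three disjoint triples of positions outside $I$. Each triple has one position from each of $\operatorname{supp}S$, $\operatorname{supp}T$ and $\operatorname{supp}(S-T)$. A triple contributes to $(Z^S,Z^T)$ a sum of three non-constant maps $\varphi_l\mapsto(z^S_l,z^T_l)$ in separate variables.

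This sum has generic rank two. Otherwise the three images would lie in parallel lines. But an image lies in a line only if $T^l=0$ (horizontal), $S^l=0$ (vertical) or $S^l=T^l$ (diagonal), and each direction is excluded by one member of the triple.

The sum is a Laurent polynomial map in suitable exponentials. Its values at points of rank two therefore include a dense open subset of $\mathbb C^2$. Two such subsets add up to all of $\mathbb C^2$, so there is a point with $Z^S=Z^T=0$ at which all three triples have rank two. Let $Y'$ be a small connected piece of the manifold $\{Z^S=Z^T=0\}$ around it. On $Y'$, the variables outside any one triple move freely.

*No third denominator vanishes on $Y'$.* Suppose $Z^U$ vanishes identically there. Then $dZ^U=\lambda\,dZ^S+\mu\,dZ^T$ along $Y'$. The pair $(\lambda,\mu)$ is determined by the variables of the first triple, and also by those of the second, so it is constant. Consequently $z_l^U-\lambda z_l^S-\mu z_l^T$ is constant for every $l\in J$.

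A position in $\operatorname{supp}S\cap\operatorname{supp}(S-T)$ shows that $\lambda\in\{0,1\}$, and likewise $\mu\in\{0,1\}$. A position in $\operatorname{supp}S\cap\operatorname{supp}T$ excludes $(1,1)$, and one in $\operatorname{supp}U$ excludes $(0,0)$. The two remaining cases give $U=S$ or $U=T$.

*The residue.* Choose a point of $Y'$ where no other denominator vanishes. Near it, $Z^S$, $Z^T$ and the $\varphi_l$ with $l\in I\cap J$ are part of a coordinate system. The Laurent coefficient of $(Z^SZ^T)^{-1}$ in the relation gives

$$\sum_{l,l'\in I}c_{ll'}\,z_l^Sz_{l'}^T=0,\qquad c_{jj'}=1 .$$

The exponential $z_j^Sz_{j'}^T$ depends on both $\varphi_j$ and $\varphi_{j'}$. Only the term $(l,l')=(j',j)$ could cancel it, and this would require $T^j=S^j$. □

### A.5 Probes

Fix $1\le t\le L$ and assume $(\mathrm Q_s)$ for $s<t$. Put $\mathcal R_i=\mathcal A_i^t[x_i]$ for $i\ge n_t$, and $\mathcal R_i=\mathcal A_i^{t-1}[x_i]$ for $n_{t-1}\le i<n_t$, where $\mathcal A_i^0=\mathbb R$. For $n_{t-1}\le k_0\le k$, Lemma A.2 identifies the algebra generated by $\mathcal B_{k_0-1},\mathcal R_{k_0},\dots,\mathcal R_k$ with

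$$\mathcal B_{k_0-1}\otimes\mathcal R_{k_0}\otimes\dots\otimes\mathcal R_k .$$

A *probe* applies a linear functional to each $\mathcal R_i$. This functional takes the coefficient of a prescribed monomial in $x_i$, and then applies a prescribed functional on the weight algebra. The defaults are the monomial $1$ and evaluation at $X=0$. If the functional in row $k$ kills $1$, then by Lemma A.2 the probe kills every element of its domain that lies in $\mathcal B_{k-1}$.

The value of a word $u=S_1\cdots S_me_a$ is a sum of *path monomials*:

$$u_i=\sum_{i\ge i_1\ge\dots\ge i_m}p^{S_1}_{ii_1}p^{S_2}_{i_1i_2}\cdots p^{S_m}_{i_{m-1}i_m}\,x_{i_ma}.$$

To *test $u$ from row $i$* is to use the following functionals on the interval $[i-m,i]$.

- In row $l=i-b+1$, for $1\le b\le m$, use a functional that is $1$ on $p^{S_b}_{l,l-1}$ and $0$ on constants and on the weights of other scores. It exists by Lemma A.3(a).
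- In row $i-m$, take the coefficient of $x_{i-m,a}$.

**Lemma A.5.** *Let $k\ge n_t$ and $u,u'\in\mathcal W_t$. Let $\Phi_u$ be the probe on rows $k-t,\dots,k$ that tests $u$ from row $k$. Then $\Phi_u(u'_k)$ is a real number. It equals $1$ if $u'=u$, and $0$ if $u'\ne u$ and $|u'|\le|u|$. Consequently, if $v\in V_t$ and $v_k\in\mathcal B_{k-1}$, then $v=0$.*

*Proof.* The probe is defined, because $k-t\ge n_{t-1}$ and letters after the first lie in $\mathcal S_{t-1}$. A surviving path ends in row $k-|u|$, so it has no factor below the probed rows. It also has a weight in each of the top $|u|$ rows. If $|u'|\le|u|$, it has exactly one in each, and the functionals force $u'=u$. For the last claim, apply $\Phi_u$ to $v_k$, where $u$ is a longest word with non-zero coefficient in $v$. □

### A.6 The induction step

Let $1\le t\le L-1$ and assume $(\mathrm Q_s)$ for $s<t$. Let $k$ and $F\in\mathcal B_{k-1}$ be as in $(\mathrm Q_t)$. Write $\Theta_j=\sum_{u\in\mathcal W_t}u\otimes w^{u,j}$ and split

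$$F=F_{\mathrm{near}}+\sum_uu_k\,y_u,\qquad F_{\mathrm{near}}=\sum_{j=k-t}^k\Theta_j[k,j],\qquad y_u=\sum_{j<k-t}(w^{u,j})_j .$$

Expand $F_{\mathrm{near}}$ into *near terms* $c\,u_kw_j$, with words $u,w$ and $c\neq0$. For $j=k$ we collect terms by unordered pairs $\{u,w\}$. Let $m^*$ be the largest value of $|u|+|w|$ among the near terms, or $-\infty$ if there are none.

**Step 1: the other terms need at most $m^*$ weights.** Let $\mathcal M_s$ be the span of the products of token factors and at most $s$ weights of $\mathcal S_{t-1}$, all in rows below $k-t$. Put $\mathcal M_s=0$ for $s<0$. We claim that

$$y_u\in\mathcal M_{m^*-|u|}\quad\text{for all }u. \tag{1}$$

Since $\Phi_u(F)=0$, Lemma A.5 gives

$$y_u=-\Phi_u(F_{\mathrm{near}})-\sum_{|u'|>|u|}\Phi_u(u'_k)\,y_{u'} .$$

A monomial of $F_{\mathrm{near}}$ has at most $m^*$ weights. If it survives $\Phi_u$, at least $|u|$ of them lie in the probed rows. The first letters of both words also lie in those rows, all of which are at least $n_t$. Hence $\Phi_u(F_{\mathrm{near}})\in\mathcal M_{m^*-|u|}$, and (1) follows by downward induction on $|u|$.

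Rewrite each $y_u$ by (1). Then $F$ is a combination of monomials with at most $m^*$ weights, and scores outside $\mathcal S_{t-1}$ occur only in rows at least $k-t$. So a probe on the rows $n_{t-1},\dots,k$ can be applied monomial by monomial.

**Step 2: there is no near term.** Suppose there is one, and choose $c\,u_kw_j$ with $|u|+|w|=m^*$. We assign a path to each of its two words.

- A word of length zero at row $k$ is a token factor there.
- A word of positive length at row $k$ *jumps* to a row chosen below, and then descends one row per letter. Below row $k$ it occupies an interval of at most $t$ rows.
- If $j<k$, the word $w$ descends one row per letter from $j$. It occupies an interval inside $[j-t,j]$.

Supports now refer to row $k$. Each has at least $2t+1$ elements in $[k-\kappa-2t,\,k-1]$, and we choose the jump targets in this range. Let $S$ and $T$ be the first letters of $u$ and $w$, where they exist.

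- If $j<k$ and $u$ jumps, choose $l\in\operatorname{supp}S$ with $l<j-t$. This excludes at most $2t$ positions.
- If $j=k$ and only one word jumps, choose any position in the support of its first letter.
- If $j=k$ and both jump, choose $l\in\operatorname{supp}S$, with $S^l\ne T^l$ in case $S\neq T$. To do so in that case, take $l\in\operatorname{supp}(S-T)$ and exchange $u$ and $w$ if necessary. Then choose $l'\in\operatorname{supp}T$ with $|l-l'|\ge t$.

The intervals are disjoint. Their lowest row is at least $k-\kappa-3t+1\ge n_{t-1}$. Let $I$ be their union together with $\{k\}$.

Define a probe $\Psi$ as follows. On each interval, test the corresponding part of the word from the top row of the interval. In row $k$, take the coefficient of the product of the token factors assigned to that row. Then apply a functional that is $1$ on the jump weight, or on the product of the two jump weights, and $0$ on the span in Lemma A.3(b), or in Lemma A.4. Use the defaults if there is no jump and in all other rows, and evaluate $\mathcal B_{n_{t-1}-1}$ at $X=0$. The functional in row $k$ kills $1$, so $\Psi(F)=0$.

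Consider a monomial that survives $\Psi$. Its token factors are the prescribed ones. In each row it has at least as many weights as our two paths, which have $m^*$ in total. So it has exactly as many in every row.

Each of its weights in row $k$ belongs to a path, so the target row contains a weight or a token factor and lies in $I$. By the choice of functional, its row-$k$ weights are therefore exactly the jump weights. None of them has target $k$, so every factor in row $k$ is the first factor of a path. There are two cases.

- If $j=k$, row $k$ has two factors. The monomial then comes from a near term with both words at row $k$.
- If $j<k$, row $k$ has one factor. The first path ends there or jumps below $j-t$, so it does not supply the factor required in row $j$. No $y_{u'}$ has a factor in that row, and the monomial has none in rows strictly between $j$ and $k$. It thus comes from a near term whose second word starts at row $j$.

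In both cases each interval is entered at its top row by a different path. If there are two intervals, only the path that enters the upper one can supply its token factor, so that path ends there. Each path therefore consists, below row $k$, of exactly the factors of its own interval, whose scores are fixed by the tests.

So the monomial is the product of our two paths, and it comes from the chosen term. It occurs there once, or twice if $j=k$ and $u=w$ has positive length. Thus $\Psi(F)\in\{c,2c\}$, contradicting $\Psi(F)=0$.

**Step 3: conclusion.** We now have $\Theta_j=0$ for $k-t\le j<k$, and $F_{\mathrm{near}}=0$. By (1) every $y_u$ vanishes, so $F=0$.

Fix $u$, and suppose that $j<k-t$ is the largest index with $w^{u,j}\ne0$. From $y_u=0$ we get $(w^{u,j})_j\in\mathcal B_{j-1}$. Lemma A.5 then forces $j<n_t$. This proves $(\mathrm Q_t)$. □

### A.7 Theorem 4.2 and Corollary 4.3

The outputs of a stack are the values of its expansion, so (iii) implies (ii), which implies (i).

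Assume (i). By analyticity, the last rows agree on all of $\mathbb R^{n\times d}$. Each coordinate $v\in V_L$ of $\mathcal E_\theta-\mathcal E_{\theta'}$ therefore has $v_n=0$, where $n=n_L$. Statements $(\mathrm Q_0),\dots,(\mathrm Q_{L-1})$ hold, so Lemma A.5 with $t=L$ gives $v=0$. This is (iii).

The bounds of Corollary 4.3 combine Theorems 4.1 and 4.2. For $L=1$ the proof uses neither Lemma A.4 nor the induction step, and it needs only $\kappa\ge q$ and $n_1\ge3$. We may then take $\kappa=\max(q,2)$, which gives $n^*=q+1$ for $q\ge2$. □
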